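# Polylogarithmic-Time Parallel Algorithms for Maximal Linkages and Related Packing Problems in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg, Plotkin, and Vaidya studied the parallel construction of a maximal set of node-disjoint paths when any source may be joined to any sink. We ask what happens when each source must be joined to its own sink. Maximizing the number of paths then becomes NP-hard. We show that in undirected graphs a maximal set can nevertheless be found in deterministic NC, for any number of pairs. The problem reduces, with a linear number of processors, to $\log_2 n$ rounds of depth-first search. The main idea is to route a pair along a balanced separator.

We then prove a general theorem for undirected graphs. Consider a family of connected subgraphs, each made of a bounded number of paths, that is closed under rerouting these paths. Finding a maximal set of disjoint members of such a family is NC-reducible to finding a single member inside a given node set. For example, maximal packings of cycles through prescribed pairs of nodes, and of Kuratowski subdivisions, can be found in NC. For paths between prescribed pairs in directed graphs we obtain only a randomized $\tilde O(\sqrt n)$ time bound.

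**Keywords:** Disjoint paths, depth-first search, separators, topological minors, parallel algorithms.

## 1 Introduction

Goldberg, Plotkin, and Vaidya [GPV88] gave an $O(\sqrt n\log^3 n)$-time parallel algorithm for finding a maximal set of node-disjoint paths from a set of sources to a set of sinks, and used it to construct depth-first search trees. Their problem is now known to be in NC, because a *maximum* set of paths can be obtained from a bipartite matching [CGG+26].

Both methods depend on the sinks being interchangeable. In routing problems they are not: each source comes with its own sink. Finding a maximum set of paths is then NP-hard [Kar75]. The dead nodes of [GPV88] also lose their meaning, since a node that is useless to one pair may be needed by another. Sequentially, a maximal set remains trivial to find. In this paper we ask whether it can be found fast in parallel, and we answer the question for undirected graphs.

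We have not found this question in the literature. The closest work concerns paths of length at most $h$ and takes time polynomial in $h$ [LPP15, HHS23]. Sampling methods of this kind give $\tilde O(\sqrt n)$ time for our problem (see Section 5). They try to route many paths at once. Our algorithm routes at most *one* path in each connected component per round, but it chooses the path so that its removal halves the component.

We use the following notation. Graphs are simple and, except in Section 5, undirected. The input graph $G$ has $n\ge2$ nodes and $m$ edges. Paths are simple, and *disjoint* means node-disjoint. We often identify a subgraph with its node set. For a node set $A$, $\Gamma(A)$ is the set of nodes outside $A$ that have a neighbor in $A$. A *block* is a maximal 2-connected subgraph or a bridge. The notation $\tilde O$ hides factors polylogarithmic in the input size.

The algorithms run on a CRCW PRAM. With a linear number of processors, logarithmic time suffices for connected components and spanning forests [SV82], blocks and standard tree computations [TV85], sorting [Col88], and $st$-numbering [MSV86]. A maximal independent set can be found in NC [Lub86]. We use three results on constructing a depth-first search tree with a given root.

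- It is in NC. Aggarwal and Anderson [AA88] reduce it to minimum-weight bipartite perfect matching with polynomially bounded weights, and such a matching can be found in NC [CGG+26].
- It takes $O(\sqrt n\log^5 n)$ deterministic time with $O(n+m)$ processors [GPV88].
- It takes $\tilde O(\sqrt n)$ time and $\tilde O(n+m)$ work, with high probability [GGQ23].

Our results concern two problems.

**Maximal linkage** The input is a graph and a list of *requests* $(S_1,T_1),\dots,(S_k,T_k)$, where $S_i$ and $T_i$ are node sets with $S_i\cap T_i=\emptyset$. Its size is $N=n+m+\sum_i(|S_i|+|T_i|)$. A *request path* is a path from a node of $S_i$ to a node of $T_i$, for some $i$. A *maximal linkage* is a set $\Pi$ of disjoint request paths such that $G-\Pi$ contains no request path. The case $k=1$ is the problem of [GPV88], and singleton sets give prescribed pairs.

We reduce the undirected problem to $\log_2 n$ rounds of depth-first search, using $O(\log^4N)$ additional time and $O(N)$ processors. Hence it is in NC. The reduction goes in the opposite direction to that of [GPV88], where disjoint paths are the subroutine and depth-first search is the application.

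**Maximal packing of flexible families** Here a path is replaced by a connected subgraph made of at most $c$ paths, where $c$ is a constant. The family of allowed subgraphs must be closed under rerouting any one of these paths. We show that, in undirected graphs, a maximal set of disjoint members can be found with $O(\log^3 n)$ rounds of calls to a procedure that finds one member. The remaining computation is in NC.

In particular, for every fixed connected graph $H$, finding a maximal packing of subdivisions of $H$ is NC-equivalent to finding one subdivision. Maximality does not parallelize for free: general independence systems given by an oracle require polynomially many rounds with polynomially many processors [KUW88].

Section 2 constructs separating paths with prescribed ends. Sections 3 and 4 apply them to linkages and to flexible families. Section 5 treats directed graphs, where we do not know whether maximal linkage is in NC.

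## 2 Separating Paths with Prescribed Ends

In this section the nodes have nonnegative integer weights of $O(\log n)$ bits, with positive total. A node set is *heavy* if it has more than half of the total weight, and *light* otherwise. Any two heavy sets intersect. A *separator* is a node set that meets every heavy connected set. Thus its removal leaves only light components, and every superset of a separator is a separator.

Depth-first search gives a separating path with *one* prescribed end. This fact is well known (see [AA88, Kao88]).

**Lemma 2.1** *A depth-first search tree of a connected graph contains a path that starts at the root and is a separator.*

*Proof:* The nodes whose subtrees are heavy form a path $Q$ starting at the root. Every edge of the graph joins a node to one of its ancestors. Hence a connected set that avoids $Q$ lies in a single subtree hanging off $Q$, and that subtree is light. ∎

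We need to prescribe both ends.

### 2.1 Biconnected Graphs

Let $G$ be 2-connected and let $s\ne t$ be nodes. A *fork* consists of an $s$–$t$ path $P$ and a path $L=(v_0,\dots,v_\ell)$, called the *tail*, such that $L$ meets $P$ exactly in $v_0$ and $P\cup L$ is a separator.

To obtain a first fork, take the path $Q$ of Lemma 2.1 with root $s$. Follow any path from $t$ until it first meets $Q$, and call the meeting node $v_0$. This path and the segment of $Q$ from $s$ to $v_0$ form $P$. The segment of $Q$ from $v_0$ onward is the tail.

The procedure *Shorten* of Figure 1 is then repeated until it returns a path. Closing a minimal separating path through the heavy component is an idea of Kao [Kao88]. Measuring progress by halving a leftover path comes from [AA88].

> **Step 1.** Replace $L$ by its shortest prefix $(v_0,\dots,v_\ell)$ for which $P\cup L$ is a separator. If $\ell=0$, return $P$. Otherwise let $H$ be the heavy component of $G-P-\{v_0,\dots,v_{\ell-1}\}$.
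>
> **Step 2.** If $H$ has a neighbor $a\ne v_0$ on $P$, choose $a$ so that no neighbor of $H$ lies on $P$ strictly between $v_0$ and $a$. Replace the segment of $P$ from $v_0$ to $a$ by $L$, followed by a path from $v_\ell$ through $H$ to $a$. Return the result.
>
> **Step 3.** Let $v_i$ be the first node of $L$ in $\Gamma(H)$, and let $Z=H\cup\{v_{i+1},\dots,v_{\ell-1}\}$. Find disjoint paths $A_1$ and $A_2$, starting at $s$ and $t$ in some order, such that $A_1$ ends at $v_i$ and avoids $Z$, while $A_2$ meets $Z$ exactly in its last node $v_j$.
>
> **Step 4.** Keep whichever of the following forks has the shorter tail.
>
> (a) Join $A_1$ to $A_2$ by $(v_i,\dots,v_j)$. The tail is $(v_j,\dots,v_\ell)$.
>
> (b) Join $A_1$ to $A_2$ by a path from $v_i$ through $H$ to $v_\ell$, followed by $(v_\ell,v_{\ell-1},\dots,v_j)$. The tail is $(v_j,v_{j-1},\dots,v_{i+1})$.

Figure 1: The *Shorten* procedure.

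**Lemma 2.2** *If Step 1 does not return, then $v_\ell\in H$, and $\Gamma(H)\cup\{v_\ell\}$ is a separator.*

*Proof:* The component $H$ exists because the prefix is shortest. It meets the separator $P\cup L$, and it can do so only in $v_\ell$. A heavy connected set meets $H$, so if it avoids $\Gamma(H)$, it lies inside $H$. Since it also meets $P\cup L$, it then contains $v_\ell$. ∎

**Lemma 2.3** *Shorten either returns an $s$–$t$ path that is a separator, or produces a fork whose tail has fewer than $\ell/2$ edges.*

*Proof:* A path returned in Step 1 is a separator by definition.

In Step 2, the sets $P$, $\{v_1,\dots,v_{\ell-1}\}$, and $H$ are pairwise disjoint, so the result is an $s$–$t$ path. We have $\Gamma(H)\subseteq P\cup L$, and none of the nodes dropped from $P$ is in $\Gamma(H)$. The result therefore contains $\Gamma(H)\cup\{v_\ell\}$, and Lemma 2.2 applies.

If Step 3 is reached, then $\Gamma(H)\subseteq\{v_i,\dots,v_{\ell-1}\}$. We first show that $A_1$ and $A_2$ exist. Note that $Z$ is disjoint from $P$. Form a graph $G^*$ by merging $Z$ into one node $z$, adding a node $\sigma$ adjacent to $s$ and $t$, and adding a node $\tau$ adjacent to $v_i$ and $z$.

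Deleting $z$ does not separate $\sigma$ from $\tau$, because $s$ reaches $v_i$ along $P$ and $L$. Deleting any other single node does not separate them, because $G$ is 2-connected. By Menger's theorem, $G^*$ has two internally disjoint $\sigma$–$\tau$ paths, and these give $A_1$ and $A_2$.

The last node of $A_2$ is not in $H$. Otherwise its predecessor would be in $\Gamma(H)\setminus Z=\{v_i\}$, and $v_i$ lies on $A_1$. So the last node is indeed some $v_j$ with $i<j<\ell$.

In Step 4, the nodes added to $A_1\cup A_2$ all lie in $Z$, and none is used twice. Each of (a) and (b) is therefore an $s$–$t$ path with a tail attached at $v_j$. In both cases the path and the tail together contain $v_i,\dots,v_\ell$, so they form a separator by Lemma 2.2. The two tails have $\ell-j$ and $j-i-1$ edges, and the sum of these numbers is less than $\ell$. ∎

**Theorem 2.4** *Any two distinct nodes of a weighted 2-connected graph are joined by a path that is a separator. Such a path can be found with one depth-first search and $O(\log^3 n)$ additional time, using $O(n+m)$ processors.*

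*Proof:* By Lemma 2.3, *Shorten* is called $O(\log n)$ times. Step 1 is a binary search with one connectivity computation per probe, so it takes $O(\log^2 n)$ time.

For Step 3, take the block of $G^*$ that contains $\sigma$ and $\tau$, and an edge $\sigma\sigma'$ of this block. Compute an $st$-numbering with $\sigma$ first and $\sigma'$ last. Starting from $\tau$, follow lower-numbered neighbors to $\sigma$ and higher-numbered neighbors to $\sigma'$. This gives the two paths in $O(\log n)$ time. The remaining operations are computations on spanning trees. ∎

### 2.2 Connected Graphs

In a graph with cut nodes, some pairs are not joined by any separating path. We identify a sufficient set of pairs that are.

Let $K$ be a weighted connected graph with at least two nodes. Its *block tree* has a vertex for each node and a vertex for each block, and every block is adjacent to its nodes. Give the blocks weight zero, and choose a vertex $z$ of this tree whose removal leaves only light components.

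If $z$ is a block, call it *central*. If $z$ is a node, call all blocks containing $z$ central. The *parts* of $K$ are the components that remain when the edges of the central blocks are deleted.

**Lemma 2.5**

1. *Every part is an induced subgraph, and only one of its nodes, called its* root, *has neighbors outside the part. A path with both ends in a part stays in that part. Every part is light, except possibly the single-node part $\{z\}$ when $z$ is a node.*
2. *If $s$ and $t$ are in different parts, then an $s$–$t$ path that is a separator of $K$ can be found within the bounds of Theorem 2.4. The depth-first search is performed on a block of $K$.*

*Proof:* The central blocks have a connected union, so a path between two of their nodes uses only their edges. Hence each part contains exactly one node of the central blocks. This proves the first two assertions of (1). A part other than $\{z\}$ lies in one component of the block tree minus $z$, so it is light.

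For (2), take any $s$–$t$ path. It uses an edge of some central block $B$, and it meets $B$ in a single subpath, with ends $a\ne b$. For $u\in B$, let $K_u$ be the component containing $u$ after the edges of $B$ are deleted. The sets $K_u$ partition the nodes of $K$. Give each $u\in B$ the weight of $K_u$, and replace the subpath by an $a$–$b$ path that is a separator of $B$ for these weights. If $B$ is a bridge, no replacement is needed. The result is an $s$–$t$ path.

Let $C$ be a heavy connected set in $K$. It meets $B$, since otherwise it would lie in one component of the block tree minus $z$. Consequently $C$ contains $u$ whenever it meets $K_u$. The set $C\cap B$ is thus heavy for the new weights, and it is connected because $B$ is a block. So it meets the new path. ∎

## 3 Maximal Linkages

The algorithm maintains a set $\Pi$ of request paths and a set of subgraphs called *cells*. All nodes have weight one, and the parts of each cell are defined as in Section 2.2. A request $(S_i,T_i)$ *crosses* a cell if some $s\in S_i$ and $t\in T_i$ lie in different parts of that cell.

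A crossing request lets us halve the cell with one path. If no request crosses the cell, its central blocks are useless, and discarding their edges halves it. Figure 2 gives the algorithm.

```
procedure Maximal-Linkage(G, requests);
    Π := ∅;
    cells := the components of G;
    while some cell has at least two nodes do
        for all cells K with at least two nodes, in parallel, do begin
            compute the parts of K;
            if some request crosses K, with nodes s and t, then begin
                P := an s-t path that is a separator of K;
                add P to Π;
                replace K by the components of K − P;
            end
            else replace K by its parts;
        end;
    return Π;
end.
```

Figure 2: The *Maximal-Linkage* procedure.

**Lemma 3.1** *After every iteration, the cells are disjoint connected induced subgraphs of $G-\Pi$, and every request path in $G-\Pi$ lies in one cell. A new cell has at most half as many nodes as the cell it replaces.*

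*Proof:* The first assertion holds initially. If a path $P$ is routed in $K$, then a request path in $K$ that avoids $P$ lies in one component of $K-P$. These components are light by Lemma 2.5(2).

If no request crosses $K$, then every request path in $K$ has both ends in one part. By Lemma 2.5(1), it lies in that part. All parts are light, since a single node is light when $K$ has at least two nodes. ∎

**Theorem 3.2** *A maximal linkage in an undirected graph can be found with at most $\log_2 n$ rounds of depth-first search and $O(\log^4 N)$ additional deterministic time, using $O(N)$ processors. The searches in each round are performed on disjoint induced subgraphs of $G$.*

*Proof:* By Lemma 3.1 there are at most $\log_2 n$ iterations, and the paths in $\Pi$ are disjoint. At the end every cell is a single node, so no request path remains.

To find the crossing requests, sort the occurrences of nodes in the sets $S_i$ and $T_i$ by request and by cell. A request crosses a cell exactly when both of its sets meet the cell and these occurrences are not all in one part. In that case take any $s\in S_i$ and $t\in T_i$ in the cell. If they share a part, replace the appropriate one by an occurrence from another part. This takes $O(\log N)$ time. Lemma 2.5 bounds the rest of the iteration. ∎

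**Corollary 3.3** *In undirected graphs, a maximal linkage can be found*

1. *in deterministic NC;*
2. *in $O(\sqrt n\log^5 n+\log^4 N)$ deterministic time with $O(N)$ processors;*
3. *in $\tilde O(\sqrt n)$ time and $\tilde O(N)$ work, with high probability.*

*Proof:* Use the three depth-first search algorithms listed in Section 1. For (2), the cell sizes decrease geometrically. For (3), run $O(\log N)$ copies of each search, cut them off at their time and work bounds, and verify the outputs. This makes the failure probability polynomially small in $N$ even on small cells. ∎

*Remark:* Suppose the requests are pairs $(s_i,t_i)$ with $2k$ distinct terminals, and a path may not pass through the terminals of other pairs. The same method applies. First join adjacent pairs by their edges, and take as cells the components of $G$ minus all terminals. An unserved pair now crosses a cell if its two terminals have neighbors in different parts of the cell, or if the cell is a single node adjacent to both.

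In each iteration, compute a maximal matching [IS86] between the cells and the pairs that cross them. A matched cell serves its pair by a separating path between the two neighbors. Every pair crossing an unmatched cell has just been served, so that cell can be replaced by its parts, or discarded if it is a single node. Lemma 3.1 then holds for the interiors of the paths available to unserved pairs.

## 4 Maximal Packings of Flexible Families

Fix an integer $c\ge1$. A *pattern* is a connected subgraph of $G$, given as a union of at most $c$ paths called *threads*. Each thread has two distinct ends, and no edge or interior node of a thread lies on another thread.

To *reroute* a thread is to replace it by a path with the same ends, none of whose edges or interior nodes lies on the remaining threads. A family $\mathcal F$ of patterns is *flexible* if it is closed under rerouting. We call its elements *members*. Examples of flexible families are the request paths, the systems of $c$ internally disjoint paths joining a requested pair, and the subdivisions of a fixed connected graph with $c$ edges.

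The family is accessed only through a *finder*. Given a node set $U$, the finder returns a member inside $U$, together with its threads, or reports that there is none. A *packing* is a set of disjoint members. It is *maximal* if every member meets it.

The algorithm of Section 3 does not extend directly. Members can be trapped behind cuts of up to $c$ nodes, and these cuts do not form a tree. Moreover, the finder may keep returning trapped members even when a separating member exists. We handle the first difficulty with a highly connected core. We handle the second by tentatively packing the members trapped in small regions, after which the finder can return only a useful member.

### 4.1 Rerouting and the Core

In this subsection $K$ is a connected induced subgraph of $G$, weighted as in Section 2, and neighborhoods are taken in $K$. A set $X$ *encloses* the nodes of $X$ and the nodes of all light components of $K-X$.

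**Lemma 4.1** *Let $M$ be a member in $K$, and suppose that no set of at most $c$ nodes encloses all nodes of $M$. Then we can find in NC a member $M'$ in $K$ and a set $X$ of at most $c$ nodes such that $M'\cup X$ is a separator of $K$.*

*Proof:* For each thread $R$ of $M$, obtain $G_R$ from $K$ by deleting the nodes of $M$ that are not on $R$ and the edges of the other threads. Let $K_R$ be the component of $G_R$ that contains $R$. Heavy and light refer to the weight of $K$, but the parts of $K_R$ are defined using its own total weight.

Suppose that some $K_R$ is heavy and has the ends of $R$ in different parts. Reroute $R$ along a separator of $K_R$, using Lemma 2.5, and call the new member $M'$. A connected set in $K-M'$ is also connected in $G_R$. If it lies in $K_R$, it has at most half the weight of $K_R$. Otherwise it is disjoint from the heavy set $K_R$. In both cases it is light, so we can take $X=\emptyset$.

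If there is no such thread, choose a node $x_R$ for each thread $R$ as follows. If $K_R$ is light, take any node of $R$. If $K_R$ is heavy, then $R$ lies in one part of $K_R$, and we take the root of that part. This part has at least two nodes, so it is light. In either case,

$$\text{every connected set in } G_R-x_R \text{ that meets } R \text{ is light.}\tag{$*$}$$

Let $X$ consist of the nodes $x_R$. We claim that $M\cup X$ is a separator, so that we can take $M'=M$.

Suppose instead that $K-M-X$ has a heavy component $D$. A neighbor $u\notin X$ of $D$ would lie on some thread $R$, and then $D\cup\{u\}$ would contradict $(*)$. Hence $D$ is a component of $K-X$. All other components of $K-X$ are light, and $D$ avoids $M$. So $X$ encloses $M$, contrary to the hypothesis. ∎

Next we construct a set that certifies the hypothesis of Lemma 4.1. The construction adapts the "chips" of Cygan, Lokshtanov, Pilipczuk, Pilipczuk, and Saurabh [CLP+14] to weights.

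We need one known result. A *$(v,D)$-cut* is a node set that meets every path from the node $v$ to the set $D$. Its *reach* is the set of nodes reachable from $v$ after the cut is deleted. An inclusion-minimal cut is *important* if no cut of the same or smaller size has a reach that properly contains its reach. There are at most $4^c$ important $(v,D)$-cuts of size at most $c$ ([Mar06, CLL09]; see [CLP+14, Lemma 2.4]).

Set $q=c+c^2 4^c$.

**Lemma 4.2** *If $K$ has no separator with at most $q$ nodes, then we can find in NC a node set $Y$, called the* core, *such that*

1. *no set of at most $c$ nodes encloses more than $q$ nodes of $Y$;*
2. *every component of $K-Y$ is light and has at most $q$ neighbors.*

*Proof:* A *side* is a nonempty light connected set $A$ with $|\Gamma(A)|\le c$. The sides are exactly the light components of the graphs $K-X$ with $|X|\le c$, so they can be listed in NC. Let $Y$ consist of the nodes that lie in no side, together with the neighbors of all inclusion-maximal sides.

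We first show that a node $v$ lies in at most $4^c$ maximal sides. Suppose it lies in $4^c+1$ of them. Their neighborhoods contain at most $c(4^c+1)\le q$ nodes in total, so some heavy connected set $D$ avoids all these neighborhoods.

Let $A$ be one of these sides. The set $D$ avoids $A$, since otherwise it would be contained in $A$. Thus $\Gamma(A)$ is a $(v,D)$-cut with reach $A$. Any nonempty reach of a $(v,D)$-cut of size at most $c$ is disjoint from $D$, hence light, and hence a side. By the maximality of $A$, no such reach properly contains $A$. In particular, no proper subset of $\Gamma(A)$ is a cut, and $\Gamma(A)$ is important. This gives $4^c+1$ distinct important cuts, a contradiction.

To prove (1), let $|X|\le c$, and let $y\in Y$ lie in a light component $Z$ of $K-X$. Since $Z$ is a side, the definition of $Y$ gives a maximal side $A$ with $y\in\Gamma(A)$. If $A$ avoided $X$, then $A\cup\{y\}$ would lie in $Z$, contradicting maximality. So $A$ meets $X$. At most $c4^c$ maximal sides meet $X$, and each has at most $c$ neighbors. Counting the nodes of $X$ as well, we obtain the bound $q$.

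To prove (2), let $Z$ be a component of $K-Y$. It meets some maximal side $A$, and since $\Gamma(A)\subseteq Y$, it lies in $A$. Thus $Z$ is light. Its neighbors are nodes of $Y$ enclosed by $\Gamma(A)$, so (1) applies. ∎

### 4.2 The Packing Algorithm

The algorithm maintains a packing $\Pi$ and a set $W$ of *marked* nodes, such that every member disjoint from $\Pi$ contains a marked node. Initially all nodes are marked. Marked nodes have weight one, and the other nodes have weight zero. Each *pass* extends $\Pi$ and replaces $W$ by a set of at most half its size. The new set need not be a subset of the old one.

Set $p=2q\lceil\log_2 n\rceil$. Inside a subset of $G-\Pi$ of weight at most $p$, we can find a maximal packing *greedily*, by calling the finder repeatedly. This takes at most $p+1$ calls, since every member uses a marked node.

Let $K$ be a connected induced subgraph of $G-\Pi$ with a core $Y$. Call a component of $K-Y$ *small* if its weight is at most $p$, and *large* otherwise. Let $K_0$ be obtained from $K$ by deleting the large components.

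**Lemma 4.3** *With $O(\log n)$ rounds of finder calls and an NC computation, we can find a packing $\Sigma$ in $K_0$ such that every member in $K_0-\Sigma$ contains more than $q$ nodes of $Y$.*

*Proof:* First pack all small components greedily, in parallel. Members are connected, so every remaining member in $K_0$ meets $Y$.

Let $r=c(q+1)$. A *region* is the union of at most $q$ nodes of $Y$, at most $r$ small components, and the neighborhoods of these components. There are polynomially many regions, and each contains at most $q(r+1)$ nodes of $Y$. A member in $K_0$ with at most $q$ nodes of $Y$ lies in a region, because these nodes cut each of its threads into at most $q+1$ pieces.

Now perform $q(r+1)$ rounds. In each round, call the finder on the unused nodes of every region. Choose a maximal disjoint subfamily of the returned members by a maximal independent set computation, and add it to $\Sigma$.

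We claim that a region for which a member is returned loses an unused node of $Y$ in that round. The returned member shares a node $u$ with some chosen member $M$, possibly itself. If $u\in Y$, the claim holds. Otherwise $u$ lies in a small component $Z$ of the region. Since $M$ is connected and meets $Y$, it contains a node of $\Gamma(Z)$, and this node belongs both to $Y$ and to the region.

After the last round, each region has either been reported to contain no member or lost all its nodes of $Y$. In both cases its unused nodes contain no member. ∎

Figure 3 describes one pass. As in Section 3, the pass splits cells. It may also *defer* a few nodes, which are removed from the cells and become the marked nodes of the next pass.

```
procedure Pass(Π, W);
    cells := the components of G − Π;
    while there are cells do
        for all cells K, in parallel, do
            if K has weight at most p then                       {case 1}
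                pack K greedily, add the result to Π, and discard K
            else if K has a separator X with |X| ≤ q then        {case 2}
                defer X and replace K by the components of K − X
            else begin
                compute the core Y, the graph K0, and the packing Σ;
                if the finder returns a member M in K0 − Σ then begin
                    discard Σ;                                   {case 3}
                    obtain M' and X from M by Lemma 4.1;
                    add M' to Π and defer X;
                    replace K by the components of K − M' − X;
                end
                else begin                                       {case 4}
                    add Σ to Π;
                    defer the neighbors of all large components;
                    replace K by the large components;
                end;
            end;
    W := the set of deferred nodes;
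end.
```

Figure 3: One pass of the packing algorithm. The test in case 2 tries all sets of at most $q$ nodes.

**Lemma 4.4** *A pass has $O(\log n)$ iterations and defers at most $|W|/2$ nodes. At its end, $\Pi$ is a packing, and every member disjoint from $\Pi$ contains a deferred node.*

*Proof:* In case 3, the member $M$ has more than $q$ nodes of $Y$, by Lemma 4.3. By Lemma 4.2(1), no set of at most $c$ nodes encloses it. Thus Lemma 4.1 is applicable.

The cells are always disjoint connected induced subgraphs of $G-\Pi$, and each cell adds members only inside itself. Hence $\Pi$ remains a packing.

We claim that every member avoiding both $\Pi$ and the deferred nodes lies in one cell. This holds at the start of the pass. Case 1 leaves no member in $K$. Cases 2 and 3 preserve the claim because members are connected. In case 4, such a member of $K$ does not lie in $K_0$, so it meets a large component. It avoids the neighbors of that component, and therefore lies inside it. At the end there are no cells, which proves the last assertion.

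Each new cell has at most half the weight of the cell it replaces. Cells of weight more than $p$ therefore occur in at most $\lceil\log_2 n\rceil$ iterations, and one further iteration ends the pass.

A cell of weight $w>p$ defers at most $qw/p$ nodes. In cases 2 and 3 it defers at most $q$ nodes. In case 4 it has at most $w/p$ large components, each with at most $q$ neighbors. The cells of one iteration have total weight at most $|W|$, so the number of deferred nodes is at most

$$\lceil\log_2 n\rceil\cdot\frac{q|W|}{p}=\frac{|W|}{2}.$$

∎

**Theorem 4.5** *Fix $c$, and let $\mathcal F$ be a flexible family of connected patterns with at most $c$ threads in an undirected graph. A maximal packing of $\mathcal F$ can be found deterministically with $O(\log^3 n)$ rounds of finder calls, polynomially many calls per round, and polylogarithmic additional time on polynomially many processors. In particular, if $\mathcal F$ has a finder in NC, then a maximal packing can be found in NC.*

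*Proof:* By Lemma 4.4, $W$ is empty after at most $\log_2 n+1$ passes, and then $\Pi$ is maximal. Each pass has $O(\log n)$ iterations. Each iteration uses $O(\log n)$ rounds of finder calls, and its other steps are in NC by Lemmas 4.1–4.3. ∎

The degree of the polynomial in Theorem 4.5 depends on $c$.

**Corollary 4.6** *In undirected graphs, the following can be found in NC.*

1. *For fixed $\lambda$ and any list of node pairs, a maximal packing of subgraphs that consist of $\lambda$ internally disjoint paths joining a listed pair. For $\lambda=2$ these subgraphs are the cycles through listed pairs.*
2. *A set of disjoint subgraphs, each a subdivision of $K_5$ or $K_{3,3}$, whose removal leaves a planar graph.*

*Proof:* Both families are flexible. A finder for the first performs $\lambda$ augmenting-path computations for every pair in parallel. For the second, a Kuratowski subdivision of a nonplanar graph can be found in NC [KMV92]. By Kuratowski's theorem, the packing is maximal exactly when the remaining graph is planar. ∎

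## 5 Directed Graphs

Lemma 2.5 has no evident directed analogue. An acyclic graph already has trivial strong components, yet its requests still compete for nodes. For directed graphs we prove only a bound that matches, up to logarithmic factors, the time of [GPV88] for a single request. The proof combines path sampling, as in [LPP15], with the filtering argument of [LMSV11].

**Theorem 5.1** *A maximal linkage in a directed graph can be found in $\tilde O(\sqrt n)$ expected time with polynomially many processors.*

*Proof:* Let $h=\lceil\sqrt n\rceil$. Call a directed walk in $G-\Pi$ *short* if it has at most $h$ nodes and leads from some $S_i$ to the corresponding $T_i$. There are at most $n^{h+1}$ short walks. They can be counted in NC using powers of the adjacency matrix. We can therefore sample one uniformly, by choosing its ends and length and then choosing middle nodes recursively.

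While a short walk exists, sample $2n$ of them independently. Replace each sample by a path that has the same ends and uses a subset of its nodes. Add a maximal disjoint subfamily of these paths to $\Pi$. The newly used nodes meet every sampled walk.

A fixed node set that misses more than half of the short walks meets all the samples with probability less than $2^{-2n}$. There are $2^n$ node sets, so with probability at least $1-2^{-n}$ the iteration halves the number of short walks. After $O(h\log n)$ expected iterations, none remains.

Every remaining request path has more than $h$ nodes. At most $\sqrt n$ more paths can be added, and we add them one at a time. ∎

*Remark:* We do not know whether directed maximal linkage is in RNC, even for acyclic graphs. Our results also leave open the undirected problem for edge-disjoint simple paths, because deleting the edges of a separating path need not separate the graph.

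## References

[AA88] A. Aggarwal and R. J. Anderson. A random NC algorithm for depth first search. *Combinatorica*, 8:1–12, 1988.

[CGG+26] A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and T. Thierauf. Bipartite matching is in NC. ECCC Report TR26-100, 2026.

[CLL09] J. Chen, Y. Liu, and S. Lu. An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica*, 55:1–13, 2009.

[CLP+14] M. Cygan, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. Minimum bisection is fixed parameter tractable. In *Proc. 46th ACM STOC*, 2014. arXiv:1311.2563.

[Col88] R. Cole. Parallel merge sort. *SIAM J. Comput.*, 17:770–785, 1988.

[GGQ23] M. Ghaffari, C. Grunau, and J. Qu. Nearly work-efficient parallel DFS in undirected graphs. In *Proc. 35th ACM SPAA*, 2023. arXiv:2304.09774.

[GPV88] A. V. Goldberg, S. A. Plotkin, and P. M. Vaidya. *Sublinear-Time Parallel Algorithms for Matching and Related Problems.* Technical Report MIT/LCS/TM-357, M.I.T., 1988.

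[HHS23] B. Haeupler, D. E. Hershkowitz, and T. Saranurak. Maximum length-constrained flows and disjoint paths: distributed, deterministic and fast. In *Proc. 55th ACM STOC*, 2023. arXiv:2111.01422.

[IS86] A. Israeli and Y. Shiloach. An improved parallel algorithm for maximal matching. *Information Proc. Lett.*, 22:57–60, 1986.

[Kao88] M.-Y. Kao. All graphs have cycle separators and planar directed depth-first search is in DNC. In *Proc. 3rd Aegean Workshop on Computing*, LNCS 319, 1988.

[Kar75] R. M. Karp. On the computational complexity of combinatorial problems. *Networks*, 5:45–68, 1975.

[KMV92] S. Khuller, S. G. Mitchell, and V. V. Vazirani. Processor efficient parallel algorithms for the two disjoint paths problem and for finding a Kuratowski homeomorph. *SIAM J. Comput.*, 21:486–506, 1992.

[KUW88] R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *J. Comput. System Sci.*, 36:225–253, 1988.

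[LMSV11] S. Lattanzi, B. Moseley, S. Suri, and S. Vassilvitskii. Filtering: a method for solving graph problems in MapReduce. In *Proc. 23rd ACM SPAA*, 2011.

[LPP15] Z. Lotker, B. Patt-Shamir, and S. Pettie. Improved distributed approximate matching. *J. ACM*, 62(5), 2015.

[Lub86] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.*, 15:1036–1053, 1986.

[Mar06] D. Marx. Parameterized graph separation problems. *Theoret. Comput. Sci.*, 351:394–406, 2006.

[MSV86] Y. Maon, B. Schieber, and U. Vishkin. Parallel ear decomposition search (EDS) and $st$-numbering in graphs. *Theoret. Comput. Sci.*, 47:277–298, 1986.

[SV82] Y. Shiloach and U. Vishkin. An $O(\log n)$ parallel connectivity algorithm. *J. Algorithms*, 3:57–67, 1982.

[TV85] R. E. Tarjan and U. Vishkin. An efficient parallel biconnectivity algorithm. *SIAM J. Comput.*, 14:862–874, 1985.
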